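# Equilibria and Their Stability in Consensus-Based DC Microgrids with Non-Passive Exponential Loads

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study DC microgrids with Buck converters, dynamic RL lines, and ZIE (constant impedance, constant current, and exponential) loads under the consensus-based controller of Nahata, Turan, and Ferrari-Trecate. Their existence theorem covers only the exponent zero, and their stability theorem needs a positive incremental conductance $G_i$ at every load. We relax both restrictions. For arbitrary real exponents, we give an inequality certifying that a voltage box contains exactly one power-flow solution, and that this solution is voltage stable in the static sense. We then consider lines with $L/R\le\tau$ and loads with $G_i>-C_{ti}/\tau$, where $C_{ti}$ is the local capacitance. If the gains meet explicit local inequalities, with integral action proportional to the current ratings, the full closed loop is locally exponentially stable if and only if the solution is voltage stable. This holds for all connected electrical and communication graphs and all communication weights. No gains in the original stabilizing set allow the bound $-C_{ti}/\tau$ to be lowered. Under a further matrix inequality, we also obtain an explicit region of attraction.

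## I. Introduction

DC microgrids (DCmGs) connect distributed generation units (DGUs), storage, and loads without intermediate AC conversion. In islanded operation, a primary control layer regulates the voltage at each point of coupling (PC). A secondary layer adjusts the references so that the DGUs share the load in proportion to their ratings while a weighted average of the voltages stays at its nominal value.

Nahata, Turan, and Ferrari-Trecate [1] proposed a consensus scheme for these two objectives that needs no time-scale separation and is designed locally. They gave an existence condition for constant-power loads and left other exponents open. They also proved local stability when the incremental conductance of every load is positive. An exponential (E) load with exponent below one must therefore be accompanied by a sufficiently large resistive (Z) load at the same PC.

Several works address non-passive loads. Belk et al. [2] showed that enough capacitance at each load stabilizes droop-type networks of arbitrary topology. Decentralized frequency-domain certificates appear in [3]–[5], and [6] regulates individual voltages under unknown ZIP (constant impedance, current, and power) loads. The closest result with current sharing is that of Fan et al. [7]. For a different controller and ZIP loads, they relax the positive definiteness of the conductance matrix and prove large-signal convergence under a sufficient condition. For a dispatch controller, Chen et al. [8] derive a determinant condition that is necessary at any communication strength, together with sufficient conditions for weakly communicating areas.

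As for equilibria, feasibility with fixed-voltage sources and constant-power loads is characterized in [9]. Explicit fixed-point certificates are given in [10]–[13], again for constant-power loads.

### A. Paper Contributions

We keep the model and controller of [1] and make four contributions.

First, we give an existence and uniqueness test for arbitrary real exponents (Theorem III.1). It also certifies static voltage stability, and every voltage-stable solution passes it for a suitable choice of its parameters. For exponents in $[0,2]$, strict invariance of a voltage box suffices.

Second, we extend the local stability theorem of [1] to negative incremental conductances and provide a region of attraction. The hypotheses are local bounds on gains and capacitances, and one matrix inequality (Theorem IV.1).

Third, and this is the main result, we give local tuning rules under which static voltage stability is *necessary and sufficient* for local exponential stability of the full closed loop (Theorem IV.2). The rules can be met whenever $G_i>-C_{ti}/\tau$, where $\tau$ bounds the line time constants. They do not depend on either graph, on the communication weights, or on the distance to voltage collapse. We know of no earlier equivalence of this kind for consensus-controlled DCmGs with converter and line dynamics.

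Fourth, we show that the bound $-C_{ti}/\tau$ cannot be lowered for any gains in the set of [1] (Theorem IV.3).

Section II recalls the model, and Section III treats the secondary layer and its equilibria. Section IV contains the stability analysis, Section V an example, and Section VI the conclusions.

### B. Preliminaries and notation

*Vectors and matrices:* We write $[x]$ for the diagonal matrix with diagonal $x$, and $\mathbf 1$ for the vector of ones. Absolute values are entrywise, as are powers of vectors and inequalities between vectors. The conjugate transpose is $x^H$, and $\mathrm j^2=-1$. A symmetric matrix is positive definite on a subspace if its quadratic form is positive at every nonzero vector of that subspace.

*Graphs:* All graphs are undirected and connected, with $N\ge2$ nodes. Their weighted Laplacians have kernel $\operatorname{span}\{\mathbf 1\}$ and range $\mathbf 1^\perp$.

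*Stability:* Exponential stability is always meant locally. For a smooth system it holds if and only if the linearization is Hurwitz, and an eigenvalue with positive real part implies instability [14, Ch. 4].

## II. DCmG model and primary voltage control

*DGUs and lines:* Let $B$ be the incidence matrix of the electrical graph. The PC voltages $V$, filter currents $I_t$, and line currents $I$ obey

$$
C_t\dot V=I_t-I_L(V)-BI,\qquad L\dot I=B^\top V-RI,\qquad L_{ti}\dot I_{ti}=-V_i-R_{ti}I_{ti}+V_{ti}. \tag{1}
$$

The diagonal matrices $C_t,L,R$ have positive entries $C_{ti},L_l,R_l$, and $L_{ti},R_{ti}>0$. The electrical Laplacian is $\mathcal L_e=BR^{-1}B^\top$. As in [1], the converter commands $V_{ti}$ are assumed not to saturate.

*Load model:* For $V_i>0$,

$$
I_{Li}(V_i)=Y_{Li}V_i+\bar I_{Li}+P_{Li}V_i^{r_i-1},\qquad Y_{Li},P_{Li}\ge0,\quad \bar I_{Li},r_i\in\mathbb R. \tag{2}
$$

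*Primary control:* Given $V_{ref,i}>0$ and a secondary input $\omega_i$, the regulator of [1] is

$$
\dot v_i=V_{ref,i}-V_i-\omega_i,\qquad V_{ti}=k_{1,i}V_i+k_{2,i}I_{ti}+k_{3,i}v_i+(k_{1,i}-1)\omega_i. \tag{3}
$$

Throughout, its gains belong to the set used there:

$$
k_{1,i}<1,\qquad k_{2,i}<R_{ti},\qquad 0<k_{3,i}<(1-k_{1,i})(R_{ti}-k_{2,i})/L_{ti}. \tag{4}
$$

We parametrize them by

$$
k_{1,i}=1-L_{ti}\Big(\lambda_i+\frac{g_i}{\theta_i}\Big),\qquad k_{2,i}=R_{ti}-\frac{L_{ti}}{\theta_i},\qquad k_{3,i}=\frac{L_{ti}\lambda_i}{\theta_i}. \tag{5}
$$

This is a bijection between positive triples $(\theta_i,\lambda_i,g_i)$ and the set (4). The filter equation becomes

$$
\theta_i\dot I_{ti}+I_{ti}=\lambda_iv_i-(g_i+\lambda_i\theta_i)(V_i+\omega_i). \tag{6}
$$

Each controlled DGU thus has the admittance $y_i(s)=\lambda_i/s+g_i/(1+\theta_is)$.

## III. Secondary control in DCmGs

### A. Consensus-based secondary control

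Let $w>0$ be the vector of rated currents, denoted $I_t^s$ in [1], and let $\mathcal L_c$ be the weighted Laplacian of the communication graph. The secondary controller is

$$
\dot\Omega=\mathcal L_c[w]^{-1}I_t,\qquad \omega=[w]^{-1}\mathcal L_c\Omega. \tag{7}
$$

The sum $\mathbf 1^\top\Omega$ is conserved and does not affect the other variables. All statements below refer to the dynamics on a fixed level set of this sum.

### B. Analysis of Equilibria

The first lemma restates [1, Lemma III.1].

**Lemma III.1.** *The equilibria $\bar X$ of (1)–(7) with positive voltages correspond bijectively to the solutions $\bar V>0$ of*

$$
\mathcal L_eV+I_L(V)\in\operatorname{span}\{w\},\qquad w^\top(V-V_{ref})=0. \tag{8}
$$

*Proof.* In steady state, (1) gives $I=R^{-1}B^\top V$ and $I_t=\mathcal L_eV+I_L(V)$. The equation $\dot\Omega=0$ is then the first condition. The equation $\dot v=0$ reads $\mathcal L_c\Omega=[w](V_{ref}-V)$. It is solvable exactly under the second condition, and it determines $\Omega$ on the level set. Finally, (6) determines $v$. ∎

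The two conditions in (8) express current sharing and voltage balancing.

**Definition III.1 (Voltage stability).** Given a solution $\bar V>0$, put

$$
G_i=I_{Li}'(\bar V_i)=Y_{Li}+(r_i-1)P_{Li}\bar V_i^{r_i-2},\qquad J=\mathcal L_e+[G].
$$

The solution is *voltage stable* if $J$ is positive definite on $w^\perp$.

This property is static and does not involve the controller. The load condition of [1, Theorem IV.1] is the stronger requirement $G>0$.

**Remark III.1 (Existence alone is not informative).** If $P_{Li}>0$ and $r_i<1$ for every $i$, then (8) has a positive solution however heavy the loads are. To see this, maximize $\frac12V^\top\mathcal L_eV+\sum_i\int_1^{V_i}I_{Li}$ over the simplex $V\ge0$, $w^\top V=w^\top V_{ref}$. At a boundary point, this function either equals $-\infty$ or has inward derivative $+\infty$. A maximizer is therefore interior, and solves (8) by Lagrange's rule. Being a maximizer, it is not voltage stable.

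To locate voltage-stable solutions, choose a diagonal matrix $D$ such that $\mathcal L_e+D$ is positive definite on $w^\perp$. The choice $D=[Y_L]$ is always allowed. Let the columns of $U$ be an orthonormal basis of $w^\perp$, and define

$$
\begin{aligned}
H&=U^\top(\mathcal L_e+D)U, & Z&=UH^{-1}U^\top, & n(V)&=I_L(V)-DV,\\
V^D&=V_{ref}-Z(\mathcal L_e+D)V_{ref}, & \mathcal T(V)&=V^D-Zn(V).
\end{aligned} \tag{9}
$$

Writing $V=V_{ref}+Uz$ and multiplying the first condition of (8) by $U^\top$ shows that (8) is equivalent to $V=\mathcal T(V)$.

Consider a box $\mathcal B=\{V:|V-c|\le d\}$ with $0<d<c$. We say that $(m_i,\rho_i)\in\mathbb R\times\mathbb R_{\ge0}$ *encloses* load $i$ if $n_i(c_i+d_it)=m_i+\rho_i\ell_i(t)$ for some $C^1$ map $\ell_i:[-1,1]\to[-1,1]$ satisfying

$$
(1-t^2)|\ell_i'(t)|\le1-\ell_i(t)^2. \tag{10}
$$

**Lemma III.2.** *The pair $(m_i,\rho_i)$ encloses load $i$ in either of the following cases:*

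1. *$D_{ii}=Y_{Li}$, $r_i\in[0,2]$, and $[m_i-\rho_i,m_i+\rho_i]$ is the range of $n_i$ on $[c_i-d_i,c_i+d_i]$;*
2. *$r_i$ is arbitrary, and $|n_i(z)-m_i|\le\rho_i$ on the complex disc $|z-c_i|\le d_i$, using the principal power.*

The proof is in Appendix A.

**Theorem III.1 (Existence and uniqueness for arbitrary exponents).** *Suppose that the pairs $(m_i,\rho_i)$ enclose the loads and that*

$$
|V^D-Zm-c|+|Z|\rho<d. \tag{11}
$$

*Then (8) has exactly one solution in $\mathcal B$. It is voltage stable, and the iterates of $\mathcal T$ converge to it from every point of $\mathcal B$. Moreover:*

1. *If all $r_i\in[0,2]$ and $D=[Y_L]$, these conclusions hold whenever $\mathcal T$ maps $\mathcal B$ into its interior.*
2. *Conversely, for any exponents, each voltage-stable solution is the center of a box satisfying (11) for suitable $D$ and enclosures.*

*Proof.* In the coordinates $V=c+[d]t$, the map $\mathcal T$ takes the form

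$$
F_i(t)=e_i+\sum_kA_{ik}\ell_k(t_k).
$$

By (11), there is $\eta\in(0,1)$ with $|e_i|+\sum_k|A_{ik}|\le\eta$ for all $i$. Hence $F$ maps $[-1,1]^N$ into its interior.

Put $a_i=|e_i|+\sum_k|A_{ik}|\ell_k(t_k)^2$. The Cauchy–Schwarz inequality gives $F_i^2\le\eta a_i$, so $\eta F_i^2\le a_i$. Using (10),

$$
\sum_k|\partial_kF_i(t)|(1-t_k^2)\le\eta-a_i\le\eta\,(1-F_i(t)^2). \tag{12}
$$

Thus, in the coordinates $\operatorname{artanh}t_i$, the Jacobian of $F$ has $\infty$-norm at most $\eta$ on all of $\mathbb R^N$. Banach's theorem gives existence, uniqueness, and convergence.

At the fixed point $\bar V$, this Jacobian is similar to $-Z([G]-D)$, whose spectral radius is therefore at most $\eta$. The matrices $Z([G]-D)$ and $H^{-1/2}U^\top([G]-D)UH^{-1/2}$ have the same nonzero eigenvalues. Consequently,

$$
U^\top JU=H+U^\top([G]-D)U\succeq(1-\eta)H\succ0.
$$

*Statement 1):* Use the first case of Lemma III.2. The range of $\mathcal T_i$ on $\mathcal B$ is the interval with center $(V^D-Zm)_i$ and radius $(|Z|\rho)_i$. Strict invariance is therefore exactly (11).

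*Statement 2):* Take $D=[G]$, $c=\bar V$, $m=n(\bar V)$, and $d=\epsilon\mathbf 1$. The first term of (11) vanishes. Since $n_i'(\bar V_i)=0$, the second case of Lemma III.2 allows $\rho_i=O(\epsilon^2)$. Thus (11) holds for small $\epsilon$. ∎

The idea of deducing uniqueness from invariance was used by Cui and Sun [13] for complex polydiscs and constant-power loads. Inequality (12) is a real version of the classical Schwarz–Pick argument.

For a closed-form test, take $D=[Y_L]$ and suppose that $V^*=V^D-Z\bar I_L$, the solution for $P_L=0$, is positive. Define

$$
P_{cri}=4[V^*]^{-1}Z[(V^*)^{r-\mathbf 1}],\qquad \Delta=\|P_{cri}P_L\|_\infty,\qquad \Gamma=\|P_{cri}[P_L]\|_\infty\ge\Delta.
$$

For $r=0$, the quantities $V^*$, $P_{cri}$, and $\Delta$ are those of [1].

**Corollary III.1.** *Let $q>0$ satisfy $|r_i-1|\le q$ for all $i$. Suppose that*

$$
\Delta+\Gamma\big((1-\delta)^{-q}-1\big)<4\delta \tag{13}
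$$

*for some $\delta\in(0,1)$, and let $(\delta_-,\delta_+)$ be the interval of all such $\delta$. Then (8) has exactly one solution with $|V-V^*|<\delta_+V^*$. It is voltage stable and satisfies $|V-V^*|\le\delta_-V^*$. If all $r_i\le2$, it is also the only solution with $V>(1-\delta_+)V^*$.*

*The hypothesis holds whenever $\Gamma<4q^q/(q+1)^{q+1}$, and this constant is the best possible.*

*Proof.* The left side of (13) is convex in $\delta$, so the admissible values form an interval. Comparing binomial series gives $|(1+z)^{r_i-1}-1|\le(1-\delta)^{-q}-1$ for $|z|\le\delta$. Take $c=V^*$, $d=\delta V^*$, $m=n(V^*)$, and

$$
\rho_i=P_{Li}(V_i^*)^{r_i-1}\big((1-\delta)^{-q}-1\big).
$$

Then (13) implies (11). The boxes are nested, so they all contain the same solution.

Next, let all $r_i\le2$, and let $V=[V^*](\mathbf 1+t)$ be a solution with $t\ge-\delta\mathbf 1$ for an admissible $\delta$. It satisfies $4t=-P_{cri}[P_L](\mathbf 1+t)^{r-\mathbf 1}$. The slope of $(1+t_i)^{r_i-1}$ has modulus at most $q$ for $t_i\ge0$, and (13) forces $q\Gamma<4$. If $b=\max_it_i$ exceeded $\delta$, we would obtain the contradiction

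$$
4b\le\Delta+\Gamma\big((1-\delta)^{-q}-1+q(b-\delta)\big)<4b.
$$

Hence $V$ lies in one of the boxes.

The bound on $\Gamma$ gives (13) at $\delta=1/(q+1)$. For optimality, take two DGUs with $w=V_{ref}=Y_L=\mathbf 1$, $\bar I_L=0$, and a line of resistance $2$. Then $V^*=\mathbf 1$, $\Gamma=P_{L1}+P_{L2}$, and $\Delta=|P_{L1}-P_{L2}|$. With $V=(1-t,1+t)$, equation (8) becomes

$$
4t=P_{L1}(1-t)^{r_1-1}-P_{L2}(1+t)^{r_2-1}. \tag{14}
$$

For $P_{L2}=0$ and $r_1=1-q$, this is $\Gamma=4t(1-t)^q$. It has no solution in $(-1,1)$ when $\Gamma>4q^q/(q+1)^{q+1}$. ∎

**Remark III.2 (Constant-power loads).** For $q=1$, (13) is solvable exactly when $\sqrt\Delta+\sqrt\Gamma<2$, which is the form of the certificate in [12]. The condition $\Delta<1$ printed in [1, Theorem III.1] does not suffice by itself, because $P_{cri}$ has entries of both signs. For example, (14) with $r=0$ and $P_L=(9/4,7/4)$ has $\Delta=1/2$ and the single solution $t=-1/2$, whereas that theorem predicts one with $|t|<0.15$. Corollary III.1 shows that its conclusions hold once $\Delta$ is replaced by $\Gamma$.

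## IV. Stability of the DC microgrid network

Fix an equilibrium $\bar X$ and denote deviations from it by tildes. Put

$$
x=\tilde V,\qquad u=x+[w]^{-1}\mathcal L_c\tilde\Omega,\qquad \phi=-[\lambda]\tilde v,\qquad \psi=-\tilde I_t-\phi.
$$

Note that $w^\top u=w^\top x$ and $\mathbf 1^\top\tilde\Omega=0$. With $f_i(x_i)=I_{Li}(\bar V_i+x_i)-I_{Li}(\bar V_i)$, the closed loop is

$$
\begin{gathered}
C_t\dot x+f(x)+B\tilde I+\phi+\psi=0,\qquad L\dot{\tilde I}+R\tilde I=B^\top x,\\
\dot\phi=[\lambda]u,\qquad [\theta]\dot\psi+\psi=[g]u,\qquad \dot{\tilde\Omega}=-\mathcal L_c[w]^{-1}(\phi+\psi).
\end{gathered} \tag{15}
$$

Its linearization is (15) with $f(x)=[G]x$.

Let $\tau,h>0$ be such that, for all lines and DGUs,

$$
L_l/R_l\le\tau,\qquad \theta_i\le\tau,\qquad \sigma_i:=g_i-h\lambda_i>0. \tag{16}
$$

Set $T=\tau+h$ and $\tau_h=\tau T/h$. For a scalar signal $a$, define

$$
S(a)=\frac{h}{2T}a^2+\frac{\tau}{2T}(a+T\dot a)^2,\qquad E_{g,\theta}(a)=\frac{\tau-\theta}{2g}\big(a^2+T\theta\dot a^2\big).
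$$

Our Lyapunov candidate is

$$
\begin{aligned}
\mathcal W={}&\sum_i\Big(C_{ti}S(x_i)+S(\tilde\Omega_i)+\tau x_if_i(x_i)+h\int_0^{x_i}f_i\Big)+\frac T2x^\top\mathcal L_ex\\
&+\sum_i\Big(\frac{(\phi_i+T\lambda_iu_i)^2}{2\lambda_i}+\frac T2\sigma_iu_i^2+E_{g_i,\theta_i}(\psi_i)\Big)+\sum_lE_{1/R_l,\,L_l/R_l}(\tilde I_l).
\end{aligned}
$$

All derivatives are evaluated from (15), so $\mathcal W$ is a function of the state. It combines the incremental energy used in [1] with terms of Brayton–Moser and Krasovskii type [15], [2], [6].

**Lemma IV.1.** *Consider (15) under (16), with any smooth functions $f_i$ such that $f_i(0)=0$ and $f_i'\ge\underline G_i$ on an interval containing zero. Put*

$$
\hat C_i=C_{ti}+\tau_h\underline G_i,\qquad Q=x^\top(\mathcal L_e+[\underline G])x+\sum_i\sigma_iu_i^2.
$$

*While every $x_i$ lies in its interval,*

$$
\mathcal W\ge\frac T2Q+\frac h{2T}\Big(\sum_i\hat C_ix_i^2+\|\tilde\Omega\|^2\Big)+\sum_i\frac{(\phi_i+T\lambda_iu_i)^2}{2\lambda_i}, \tag{17}
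$$

$$
\dot{\mathcal W}\le-Q-h\sum_i\hat C_i\dot x_i^2-h\|\dot{\tilde\Omega}\|^2. \tag{18}
$$

*Proof.* Inequality (17) follows from $S(a)\ge ha^2/(2T)$, $E_{g,\theta}\ge0$, and

$$
\tau x_if_i(x_i)+h\int_0^{x_i}f_i\ge\frac{T+\tau}2\,\underline G_ix_i^2.
$$

For (18), write $\langle a,b\rangle=(a+T\dot a)^\top(b+\tau\dot b)$. Pairing $x$ with the first equation of (15), and using the definition of $u$ and the last equation, gives

$$
\langle x,C_t\dot x\rangle+\langle x,f(x)\rangle+\langle B^\top x,\tilde I\rangle+\langle u,\phi\rangle+\langle u,\psi\rangle+\langle\tilde\Omega,\dot{\tilde\Omega}\rangle=0. \tag{19}
$$

Direct differentiation yields

$$
\begin{aligned}
\langle a,\dot a\rangle&=\frac d{dt}S(a)+h\dot a^2,\\
\langle x_i,f_i\rangle&=\frac d{dt}\Big(\tau x_if_i+h\int_0^{x_i}f_i\Big)+x_if_i+h\tau_hf_i'\dot x_i^2,\\
\langle u_i,\phi_i\rangle&=\frac d{dt}\Big(\frac{(\phi_i+T\lambda_iu_i)^2}{2\lambda_i}-\frac{hT\lambda_i}2u_i^2\Big)-h\lambda_iu_i^2.
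\end{aligned}
$$

Each pair $(u_i,\psi_i)$ and $((B^\top x)_l,\tilde I_l)$ is a pair $(a,b)$ with $\theta\dot b+b=ga$ and $\theta\le\tau$. For such a pair,

$$
\langle a,b\rangle=\frac d{dt}\Big(\frac{Tg}2a^2+E_{g,\theta}(b)\Big)+ga^2+\frac{(\tau-\theta)(T+\theta)}g\dot b^2.
$$

Substitute these identities into (19). The total derivatives add up to $\dot{\mathcal W}$. Dropping the nonnegative terms in $\dot b^2$ and using $x_if_i\ge\underline G_ix_i^2$ and $f_i'\ge\underline G_i$ gives (18). ∎

**Theorem IV.1 (Region of attraction with non-passive loads).** *Assume (16). Let $0<\underline V<\bar V$, and let $I_{Li}'\ge\underline G_i$ on $[\underline V_i,\infty)$. Suppose that*

$$
\hat C_i>0\ \text{ for all } i,\qquad \mathcal L_e+[\underline G]+\frac{ww^\top}{\sum_iw_i^2/\sigma_i}\succ0. \tag{20}
$$

*Then the following statements hold:*

1. *The equilibrium $\bar X$ is exponentially stable. Every trajectory starting in the set*

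$$
V>\underline V,\qquad \mathcal W<\frac h{2T}\min_i\hat C_i(\bar V_i-\underline V_i)^2 \tag{21}
$$

*stays in it and converges to $\bar X$.*

2. *Without communication ($\omega=0$, $\bar V=V_{ref}$, and $\tilde\Omega$ omitted), the same holds with the matrix inequality in (20) replaced by $\underline G_i+\sigma_i>0$ for all $i$.*

*Proof.* *Statement 1):* Since $w^\top u=w^\top x$, the Cauchy–Schwarz inequality gives

$$
\sum_i\sigma_iu_i^2\ge\frac{(w^\top x)^2}{\sum_iw_i^2/\sigma_i}.
$$

By (20), $Q\ge0$, with equality only if $x=u=0$. Hence $\mathcal W$ is nonincreasing while $V>\underline V$. By (17) and (21), each $|x_i|$ stays below a constant strictly smaller than $\bar V_i-\underline V_i$. The set (21) is therefore invariant. Convergence follows from the LaSalle analysis in Appendix B.

The same argument applies to the linearization, because $G\ge\underline G$. The linearization is thus asymptotically stable, and hence Hurwitz.

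*Statement 2):* Now $u=x$ and $Q=x^\top(\mathcal L_e+[\underline G+\sigma])x$, which is positive definite. The rest of the proof is unchanged. ∎

**Remark IV.1 (Passive loads).** One may take $\underline G_i=I_{Li}'(\underline V_i)$ if $r_i<1$, and $\underline G_i=Y_{Li}$ otherwise. Under the load condition of [1], a floor $\underline V$ close to $\bar V$ gives $\underline G\ge0$, so (20) is automatic. Any gains in (4) satisfy (16) for large $\tau$ and small $h$. Theorem IV.1 therefore contains both local statements of [1, Theorem IV.1].

For fixed gains, (20) requires more than voltage stability. The next theorem closes this gap. Its proof exploits a cancellation that occurs when the $\lambda_i$ are proportional to the ratings.

**Theorem IV.2 (Exact stability criterion).** *Let $\bar X$ be an equilibrium with positive voltages. The following statements hold for all connected electrical and communication graphs and all communication weights:*

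1. *For any gains in (4), exponential stability of $\bar X$ implies voltage stability of $\bar V$. If $U^\top JU$ has a negative eigenvalue, then $\bar X$ is unstable.*

2. *Let $L_l/R_l\le\tau$ for all lines, $h\ge2\tau$, and $\kappa>0$. Suppose that every DGU satisfies*

$$
\theta_i\le\tau,\qquad \lambda_i=\kappa w_i,\qquad 2h\lambda_i\le g_i\le4h\lambda_i, \tag{22}
$$

$$
C_{ti}+\tau_hG_i>\frac{7G_i^2+C_{ti}^2/h^2}{\lambda_i}. \tag{23}
$$

*Then $\bar X$ is exponentially stable if and only if $\bar V$ is voltage stable.*

*Proof.* We first show that zero is an eigenvalue of the linearization if and only if $U^\top JU$ is singular. A constant solution of the linearization is characterized by

$$
u=\psi=0,\qquad \tilde I=R^{-1}B^\top x,\qquad \phi=-Jx\in\operatorname{span}\{w\}.
$$

The equation $u=0$ is solvable for $\tilde\Omega\in\mathbf 1^\perp$ exactly when $x\in w^\perp$, and its solution is unique. Constant solutions thus correspond bijectively to vectors $x\in w^\perp$ with $U^\top Jx=0$, as claimed.

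*Statement 1):* It remains to treat the case where $x^\top Jx<0$ for some $x\in w^\perp$. Let $K=[w]^{-1}\mathcal L_c^2[w]^{-1}$, which is positive semidefinite with range $w^\perp$. For $\operatorname{Re}s>0$, define

$$
\mathcal Y(s)=\big([y(s)]^{-1}+K/s\big)^{-1},\qquad \mathcal M(s)=sC_t+[G]+B(R+sL)^{-1}B^\top+\mathcal Y(s). \tag{24}
$$

The inverse exists because $\operatorname{Re}y_i(s)>0$. For solutions proportional to $e^{st}$, the last three equations of (15) give $\phi+\psi=\mathcal Y(s)x$, and all amplitudes are determined by $x$. Hence $s$ is an eigenvalue exactly when $\mathcal M(s)$ is singular.

For real $s>0$, the matrix $\mathcal M(s)$ is real and symmetric. Write the vector above as $x=Kz$. Then

$$
0\le x^\top\mathcal Y(s)x\le\sup_a\big(2x^\top a-a^\top Ka/s\big)=s\,z^\top Kz.
$$

Thus $x^\top\mathcal M(s)x\to x^\top Jx<0$ as $s\downarrow0$, while $\mathcal M(s)\succ0$ for large $s$. By continuity, $\mathcal M(s)$ is singular at some $s>0$.

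*Statement 2):* Assume that $\bar V$ is voltage stable. Note that (22) implies (16). We proceed in three steps.

*Step 1: a bound on $G_i$.* We claim that $G_i\le h\lambda_i/3$. Suppose that $b=G_i/(h\lambda_i)$ is positive. Since $\tau_h\le3h/4$ and $C_{ti}-C_{ti}^2/(h^2\lambda_i)\le h^2\lambda_i/4$, condition (23) gives $7b^2<\frac14+\frac34b$. This forces $b<1/3$.

*Step 2: no imaginary eigenvalues.* Zero is excluded by voltage stability. Suppose that $s=\mathrm j\nu$, $\nu\ne0$, is an eigenvalue, and let $x,u,\phi,\psi,\tilde I,\tilde\Omega$ now denote the complex amplitudes of an eigensolution. Its real part is periodic. Averaging (18), with $\underline G=G$, over one period gives

$$
x^HJx+\sum_i(g_i-h\lambda_i)|u_i|^2+h\nu^2\Big(\sum_i\hat C_i|x_i|^2+\|\tilde\Omega\|^2\Big)\le0. \tag{25}
$$

To bound $x^HJx$ from below, define

$$
\Lambda=\sum_i\lambda_i,\quad \mu=\frac1\Lambda\sum_i\lambda_ix_i,\quad \xi=\sum_iG_ix_i,\quad \zeta=\sum_iC_{ti}x_i,\quad \chi=\sum_i\psi_i.
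$$

Because $\lambda=\kappa w$, we have $w^\top(x-\mu\mathbf 1)=0$ and $\Lambda\mu=\sum_i\lambda_iu_i$. Voltage stability gives $(x-\mu\mathbf 1)^HJ(x-\mu\mathbf 1)\ge0$. Since $J\mathbf 1=G$, it follows that

$$
x^HJx\ge2\operatorname{Re}(\mu^H\xi)-|\mu|^2\sum_iG_i\ge2\operatorname{Re}(\mu^H\xi)-\frac h3\sum_i\lambda_i|u_i|^2. \tag{26}
$$

The last inequality uses Step 1 and $\Lambda|\mu|^2\le\sum_i\lambda_i|u_i|^2$.

Now sum the first equation of (15) over all nodes. The line currents cancel, and $s\sum_i\phi_i=\Lambda\mu$. Therefore

$$
\Lambda\mu=-s\xi-s^2\zeta-s\chi.
$$

As $s$ is imaginary, the term $s\xi$ contributes nothing to $\operatorname{Re}(\mu^H\xi)$. Young's inequality then yields

$$
2\Lambda|\operatorname{Re}(\mu^H\xi)|\le2\nu^2|\zeta||\xi|+2|\nu||\chi||\xi|\le7h\nu^2|\xi|^2+\frac{\nu^2}h|\zeta|^2+\frac{|\chi|^2}{6h}.
$$

Apply $|\sum_ia_i|^2\le\Lambda\sum_i|a_i|^2/\lambda_i$ to $\xi$, $\zeta$, and $\chi$, and use $|\psi_i|=g_i|u_i|/|1+\theta_is|\le g_i|u_i|$. This gives

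$$
2|\operatorname{Re}(\mu^H\xi)|\le h\nu^2\sum_i\frac{7G_i^2+C_{ti}^2/h^2}{\lambda_i}|x_i|^2+\sum_i\frac{g_i^2}{6h\lambda_i}|u_i|^2. \tag{27}
$$

Substituting (26) and (27) into (25), we obtain

$$
h\nu^2\sum_i\Big(\hat C_i-\frac{7G_i^2+C_{ti}^2/h^2}{\lambda_i}\Big)|x_i|^2+\sum_i\frac{(g_i-2h\lambda_i)(4h\lambda_i-g_i)}{6h\lambda_i}|u_i|^2+h\nu^2\|\tilde\Omega\|^2\le0.
$$

By (22) and (23), $x=\tilde\Omega=0$. Hence $u=0$, and (15) gives $\phi=\psi=0$ and $\tilde I=0$. The eigenvector vanishes, a contradiction.

*Step 3: continuation.* Replace $G$ in the linearization by $G^{(t)}=(1-t)G+t|G|$, $t\in[0,1]$. Since $G^{(t)}\ge G$ and $|G^{(t)}|\le|G|$, both (23) and positive definiteness on $w^\perp$ persist. By Step 2, no eigenvalue meets the imaginary axis along this path.

At $t=1$, condition (20) holds with $\underline G=|G|$. The proof of Theorem IV.1 shows that this linear system is Hurwitz. By continuity of the eigenvalues, so is the system at $t=0$. The converse is Statement 1. ∎

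**Remark IV.2 (Plug-and-play design).** Suppose that each $G_i$ is only known to lie in a compact subinterval of $(-C_{ti}/\tau,\infty)$. Since $\tau_h\to\tau$ as $h\to\infty$, choosing first $h$ and then $\kappa$ large enforces (23) on all these intervals. Given the common constants $\tau,h,\kappa$, each DGU checks (22) and (23) from its own data. Any further unit that passes this check can join, through lines with $L_l/R_l\le\tau$, without retuning the others. Every voltage-stable equilibrium of the enlarged network with conductances in the checked intervals is then exponentially stable.

In particular, suppose that (11) holds and that the hypotheses of Statement 2 hold with $G_i=I_{Li}'(V_i)$ for all $V\in\mathcal B$. Then there is exactly one equilibrium with voltages in $\mathcal B$, and it is exponentially stable. No Z load is required.

The last result shows that the restriction $G_i>-C_{ti}/\tau$ cannot be relaxed, except possibly at equality.

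**Theorem IV.3 (Optimality of the load bound).** *Consider two DGUs with equal ratings, references, loads, and capacitances $C$, joined by a line of resistance $R$ and inductance $\tau R$. Suppose that the incremental conductance $G$ of the loads at the reference voltage satisfies $C+\tau G<0$. For any fixed gains in (4), any fixed communication weight, and all sufficiently small $R$, the solution $\bar V=V_{ref}$ is voltage stable but $\bar X$ is unstable.*

*Proof.* By symmetry, $V_{ref}$ solves (8). It is voltage stable as soon as $2/R+G>0$.

The rational matrix $\mathcal Y(s)$ in (24) does not depend on $R$ and is $O(1/|s|)$ at infinity. Write $\mathcal M(s)$ in the basis $(1,-1)/\sqrt2$, $(1,1)/\sqrt2$. For large $|s|$, its second diagonal entry is nonzero, and the corresponding Schur complement is

$$
sC+G+\frac2{R(1+\tau s)}+O(1/|s|),
$$

with a holomorphic remainder independent of $R$. Put $\nu=\sqrt{2/(\tau RC)}$. Multiplying by $1+\tau s$ gives

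$$
\tau C(s^2+\nu^2)+(C+\tau G)s+O(1).
$$

Set $s=\mathrm j\nu+z$ and divide by $\mathrm j\nu$. As $R\to0$, the resulting function of $z$ converges locally uniformly to $2\tau Cz+C+\tau G$, whose zero is positive. By Rouché's theorem, $\mathcal M(s)$ is singular at a point with $\operatorname{Re}s>0$ for all small $R$. ∎

The threshold has the same form as the capacitance condition of [2] for networks without a consensus layer.

## V. Numerical example

Consider two equally rated DGUs with $V_{ref,i}=48$ V, $C_{ti}=2.2$ mF, $L_{ti}=1.8$ mH, and $R_{ti}=0.2\ \Omega$. The line has resistance $0.5\ \Omega$ and inductance at most $0.25$ mH. In SI units, the loads are

$$
I_{L1}=2256/V_1,\qquad I_{L2}=280/\sqrt{V_2}.
$$

One exponent is nonzero and there is no Z load, so neither theorem of [1] applies.

*Equilibrium:* With $D=0$,

$$
\mathcal T_1(V)=48-\tfrac18\big(I_{L1}(V_1)-I_{L2}(V_2)\big),\qquad \mathcal T_2(V)=96-\mathcal T_1(V).
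$$

This map sends $[12,84]^2$ into $(28,68)^2$. By Theorem III.1, the box contains exactly one solution, which is voltage stable. It is $\bar V=(47,49)$ V, and each DGU supplies $44$ A. The incremental conductances are $G=(-48/47,-20/49)$ S.

*Stability:* Choose $\tau=\theta_i=0.5$ ms, $h=1$ ms, $\lambda_i=10^4\ \mathrm H^{-1}$, and $g_i=20$ S. By (5), the gains are $k_{1,i}=-89$, $k_{2,i}=-3.4$, and $k_{3,i}=3.6\times10^4$. Condition (22) holds. In millifarads, (23) reads approximately $1.43>1.21$ and $1.89>0.60$. The equilibrium is therefore exponentially stable for every communication weight.

*Region of attraction:* The floor $\underline V_i=36$ V gives $\underline G\approx(-1.74,-0.65)$ S and $\hat C\approx(0.89,1.71)$ mF. The matrix in (20) has diagonal entries of about $5.26$ and $6.35$ and off-diagonal entries $3$, so it is positive definite. Theorem IV.1 thus applies with this floor.

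## VI. Conclusions

For the consensus controller of [1], we gave an existence and uniqueness test valid for all load exponents. For lines with time constants at most $\tau$, we relaxed the load condition $G_i>0$ to $G_i>-C_{ti}/\tau$ and showed that this threshold cannot be lowered. Under the local rules (22) and (23), exponential stability of the full model is equivalent to static voltage stability. The stability guarantees are local or regional, and the required gains grow as the threshold is approached. Duty-cycle saturation and communication delays remain to be studied.

## Appendix

### A. Proof of Lemma III.2

If $\rho_i=0$, then $n_i$ is constant and we take $\ell_i=0$. Otherwise, set $\ell_i(t)=(n_i(c_i+d_it)-m_i)/\rho_i$.

*Case 1):* Let $p=r_i-1$, so that $0<|p|\le1$. For a point $z$ in the interior of an interval $\mathcal I=[a,b]$, put

$$
\pi_{\mathcal I}(z)=\frac1{z-a}+\frac1{b-z}.
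$$

With $\mathcal I=[c_i-d_i,c_i+d_i]$, inequality (10) for $|t|<1$ is equivalent to

$$
|n_i'(z)|\,\pi_{n_i(\mathcal I)}(n_i(z))\le\pi_{\mathcal I}(z).
$$

This inequality is unchanged when $n_i$ is shifted or multiplied by a nonzero constant, so we may take $n_i(z)=z^p$. Put $\alpha=\frac12\ln(z/a)$ and $\beta=\frac12\ln(b/z)$. Then $\pi_{\mathcal I}(z)=(\coth\alpha+\coth\beta)/(2z)$, and the inequality becomes

$$
|p|\coth(|p|\alpha)+|p|\coth(|p|\beta)\le\coth\alpha+\coth\beta.
$$

It holds because $z\mapsto z\coth z$ is increasing for $z>0$ and $|p|\le1$. At $t=\pm1$, (10) is immediate.

*Case 2):* The function $\ell_i$ is holomorphic near the closed unit disc, is real on $[-1,1]$, and has modulus at most one on the disc. Inequality (10) is then the Schwarz–Pick inequality. ∎

### B. LaSalle analysis

Consider a trajectory starting in (21). By (17) and the monotonicity of $\mathcal W$, the variables $x$ and $\tilde\Omega$ are bounded, and hence so are $u$ and $\phi$. The variables $\psi$ and $\tilde I$ are states of stable first-order filters with bounded inputs, so they are bounded too. The voltages stay in a compact subset of $\{V>\underline V\}$. The trajectory therefore exists for all positive times and has a nonempty, compact, invariant limit set.

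On this set $\mathcal W$ is constant, so (18) gives $Q=0$ and thus $x=u=0$. Then $\mathcal L_c\tilde\Omega=0$, which together with $\mathbf 1^\top\tilde\Omega=0$ gives $\tilde\Omega=0$. The variables $\psi$ and $\tilde I$ satisfy unforced stable equations and are bounded for all real times, so they vanish. The first equation of (15) finally gives $\phi=0$. The limit set is therefore $\{\bar X\}$. ∎
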